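# EXACT ERROR EXPONENTS FOR IDENTIFYING CONSTANT COEFFICIENTS IN GAUSSIAN-PROCESS SEMI-VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately constant coefficients can be told from varying ones when the number $d$ of predictors diverges and nothing is sparse. The varying parts are independent Gaussian processes and the errors are Gaussian, all with known covariances. The design is fixed, and subject only to a bound on signal strength and a weak identifiability condition. A polynomial-time rule misclassifies coefficient $j$ with probability at most $e^{-\mathcal C_j}$, up to a factor $d^{o(1)}$ and a remainder of any prescribed polynomial order. Here $\mathcal C_j$ is the Chernoff information to the nearest model that disagrees about $j$. No rule does better on average when each coefficient varies independently with a fixed probability. For random-walk coefficients, a uniform index, and well-conditioned light-tailed predictors independent of the index, we obtain the critical sample size for exact identification as an explicit function of the predictor covariance.

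*Key words and phrases:* Chernoff information, correlated design, Hamming loss, model selection, phase transition, time-varying parameters, variance components.

## 1. Introduction

In the varying coefficient model (Hastie and Tibshirani (1993)), a response $Y_i$ depends on predictors $X_i\in\mathbb R^d$ and an index $Z_i\in[0,1]$ through
$$Y_i=X_i^\top\beta(Z_i)+e_i,\qquad 1\le i\le n. \tag{1.1}$$
Typically only the coefficients in some unknown set $S$ vary (Zhang, Lee, and Song (2002)). Xia, Zhang, and Tong (2004) chose among the $2^d$ candidates by cross-validation. Hu and Xia (2012) replaced the search by a shrinkage estimator started from the fully varying fit, and studied its consistency for fixed $d$. They listed diverging $d$ as a problem for further work.

Consistency leaves two questions open. How accurately can $S$ be identified from a given design? Does avoiding the exhaustive search cost any accuracy?

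The penalty of Hu and Xia suggests a setting in which both have exact answers. With the index values ordered, its square is $\sum_i\{\beta_j(Z_i)-\beta_j(Z_{i-1})\}^2$, the quadratic variation of $\beta_j$. This vanishes in the limit for every smooth function, but tends to $\tau^2$ when $\beta_j$ is a Brownian motion with scale $\tau$. We therefore take
$$\beta_j(z)=\theta_j+S_jg_j(z),\qquad S_j=1(j\in S), \tag{1.2}$$
where $\theta\in\mathbb R^d$ is arbitrary and the $g_j$ are independent centered Gaussian processes with known covariances. The errors are independent $N(0,\sigma^2)$ variables, independent of the $g_j$, with $\sigma>0$ known. Random-walk coefficients are standard in econometrics, where finding $S$ is called variance selection (Nyblom (1989); Frühwirth-Schnatter and Wagner (2010); Bitto and Frühwirth-Schnatter (2019)).

Our results concern $d\to\infty$. Let $\mathcal C_j(S)$ be the smallest Chernoff information between model $S$ and a model that disagrees with it about coefficient $j$, and put
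$$\mathcal R(S)=\sum_{j=1}^d e^{-\mathcal C_j(S)} .$$

First, on any fixed design that meets two spectral conditions, a polynomial-time rule makes at most $d^{o(1)}\mathcal R(S)+o(1)$ errors in expectation, for every $S$. The conditions allow correlated, serially dependent and index-dependent predictors. No sparsity, incoherence or irrepresentable condition is imposed.

Second, if each coefficient varies independently with a fixed probability, no rule improves on this by a power of $d$. In particular, exhaustive search does not improve the exponent.

Third, we evaluate $\mathcal R(S)$ for random walks when the index is uniform and the predictors are light-tailed and independent of it, with any well-conditioned second moment matrix. This gives a sharp critical sample size, which is never below $4|S|\log|S|$.

Earlier high-dimensional work on (1.1) includes Li, Ke, and Zhang (2015), Klopp and Pensky (2015), and Lu et al. (2026). It gives estimation rates, or sufficient conditions for selection, for sparse deterministic coefficients. Jiang and Tokdar (2021) proved selection consistency for Gaussian process priors with uncorrelated Gaussian predictors. Our error probabilities average over the paths $g_j$, so they complement these results and do not contain them.

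Sharp results on selection errors are available for the sequence model (Butucea et al. (2018)) and for linear regression with independent predictors (Ndaoud and Tsybakov (2020); Gao and Zhang (2022)). The closest work for correlated designs is Jin, Zhang, and Zhang (2014) and Ke, Jin, and Fan (2014). They found the optimal exponent in linear regression with rare signals and a sparse or sparsifiable Gram matrix. From them we take the idea of searching over small connected sets of variables. Refining a rough estimate to reach a Chernoff exponent is familiar from community detection (Abbe and Sandon (2015)).

Here neither the signals nor the correlations are sparse. A rough estimate may get $d^{1-a}$ labels wrong for a small $a>0$, and each may disturb the test of coefficient $j$ by about $d^{-1/2}$. The wrong labels depend on the same data as the test, and a fixed design offers no randomness to make the disturbances cancel. The main step of the proof, Lemma A.2, shows that they cancel nonetheless: their sum is an odd function of the data with a small derivative.

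Section 2 describes the rule and Section 3 states its properties. Section 4 works out two examples, and Section 5 discusses scope. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Removing the constants

Let $\mathbf X$ be the $n\times d$ design matrix, and let the columns of $U$ be an orthonormal basis of the orthogonal complement of its column space. The vector $y=U^\top Y/\sigma$ does not depend on $\theta$. This is the reduction behind restricted maximum likelihood (Patterson and Thompson (1971)); Gao and Wang (2022) used it for change points with dense coefficients.

Write $\gamma_j$ for the covariance function of $g_j$, and identify sets with their indicator vectors. Then $y\sim N(0,\Sigma_S)$, where for $x\in[0,1]^d$
$$\Sigma_x=I+\sum_{j=1}^dx_j\Gamma_j,\qquad \Gamma_j=\sigma^{-2}U^\top\big\{X_{ij}X_{i'j}\gamma_j(Z_i,Z_{i'})\big\}_{i,i'}U. \tag{2.1}$$
Let $p_x$ be the $N(0,\Sigma_x)$ density and $\ell(x)=\log p_x(y)$. Write $\Sigma$ for $\Sigma_x$ at $x=(1,\dots,1)$, the fully varying model.

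### 2.2. The initial estimator

Put $B_j=\Sigma^{-1/2}\Gamma_j\Sigma^{-1/2}$. An eigenvalue of $B_j$ is the share of variance that coefficient $j$ explains in some direction when all coefficients vary. We assume that at least $k=\lceil c_0\log d\rceil$ of these shares are $2/3$ or more, for some $c_0>0$.

Let $P_j$ project on $k$ leading eigenvectors of $B_j$. Fix a $C^1$ function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,4/9]$ and to $1$ on $[5/9,\infty)$. The initial estimator is
$$\hat x_j=\chi(Q_j),\qquad Q_j=k^{-1}\|P_j\Sigma^{-1/2}y\|^2. \tag{2.2}$$
The smoothness of $\chi$ is used in the proof.

### 2.3. Local comparison

For $F\subset\{1,\dots,d\}$, consider the vectors $x$ that take values in $\{0,1\}$ on $F\cup\{j\}$ and equal $\hat x$ elsewhere. Over these candidates, let
$$\Lambda_j(F)=\max_{x_j=1}\ell(x)-\max_{x_j=0}\ell(x).$$
For a fixed integer $r$, the selected model is
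$$\hat S=\Big\{j:\ \max_{|F|\le r}\ \min_{|F'|\le r}\ \Lambda_j(F\cup F')>0\Big\}. \tag{2.3}$$

Only a few initial errors interact strongly with $j$, but we do not know which. In (2.3), each side of the comparison may reopen $r$ labels, so the correct side can reopen the ones that matter. The rule needs $O(d^{2r+1})$ evaluations of $\ell$.

## 3. Theoretical Properties

Conditions (C1) and (C2) are stated in the Appendix. The first says that $\operatorname{tr}\Gamma_j$ and $\|\Sigma\|$ are at most $d^{o(1)}$, and the second is the eigenvalue condition of Section 2.2. Both follow from a finite-sample form of the usual assumption that $E(XX^\top\mid Z=z)$ is non-singular.

**Proposition 1** (Admissible designs)**.** *Let $g_j(z)=\tau\sum_{l\ge1}(\pi l)^{-q/2}\zeta_{jl}\sqrt2\cos(\pi lz)$, with $q\ge2$ and independent standard normal $\zeta_{jl}$. Suppose that $N=n\tau^2/\sigma^2$ satisfies $c\log^qd\le N\le d^{o(1)}$. Suppose also that $[0,1]$ can be split into $K\ge c\log d$ equal intervals $\mathcal I$, on each of which*
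$$cI\preceq \frac Kn\sum_{Z_i\in\mathcal I}X_iX_i^\top\preceq CI. \tag{3.1}$$
*Then* (C1)−(C2) *hold.*

For $q=2$ the process is Brownian motion minus its average, and for $q>5$ its paths are twice continuously differentiable.

For an i.i.d. design, (3.1) holds with probability tending to one if $n\ge c\,d\log d$, the predictors are uniformly sub-Gaussian given $Z$, and the density of $Z$ and the eigenvalues of $E(XX^\top\mid Z=z)$ are bounded above and below. Indeed, if $K/\log d$ is a small constant, each interval contains a large multiple of $d$ observations, and the standard bound for sample covariance matrices applies (Vershynin (2018, Section 4.7)).

The Chernoff information between two models is $\mathcal C(S,T)=\max_{0\le t\le1}\psi_{S,T}(t)$, where
$$\psi_{S,T}(t)=-\log\int p_S^{1-t}p_T^t=\tfrac12\big\{\log\det\Sigma_{tS+(1-t)T}-t\log\det\Sigma_S-(1-t)\log\det\Sigma_T\big\}. \tag{3.2}$$
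Let $\mathcal C_j(S)=\min\{\mathcal C(S,T):T_j\ne S_j\}$.

**Theorem 1** (Upper bound)**.** *Assume* (C1)−(C2). *Fix $D>0$ and an integer $r\ge2000D/c_0$. Then, uniformly in $S$, $\theta$ and $j$,*
$$P_S(\hat S_j\ne S_j)\le d^{o(1)}e^{-\mathcal C_j(S)}+d^{-D}.$$

**Theorem 2** (Lower bound)**.** *Assume* (C1)−(C2), *and let the $S_j$ be independent Bernoulli variables with a fixed mean $p_0\in(0,1)$. For fixed $D,\varepsilon>0$, the following hold uniformly over $j$ and over all rules $\tilde S$ based on $Y$.*

(i) $\sup_\theta P(\tilde S_j\ne S_j)\ge d^{-o(1)}\{Ee^{-\mathcal C_j(S)}-d^{-D}\}$.

(ii) $\inf_\theta P\{\mathcal R(S)\ge d^\varepsilon,\ |\tilde S\triangle S|\le d^{-\varepsilon}\mathcal R(S)\}\to0$.

Take $D=2$. When $\mathcal R(S)\ge d^{\varepsilon}$, the smallest attainable number of errors is $d^{o(1)}\mathcal R(S)$. When $\mathcal R(S)\le d^{-\varepsilon}$, we have $\hat S=S$ with probability tending to one, so any estimator refitted on $\hat S$ coincides with its oracle version.

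We now evaluate these quantities for a random design with $\Omega=E(XX^\top)$. Define
$$\Omega(x)=\Omega^{1/2}\operatorname{diag}(x)\Omega^{1/2},\qquad \mathcal F(x)=\operatorname{tr}\{\Omega(x)^{1/2}\},$$
$$\mathcal J(S,T)=\max_{0\le t\le1}\big[\mathcal F\{tS+(1-t)T\}-t\mathcal F(S)-(1-t)\mathcal F(T)\big],\qquad \mathcal J_j(S)=\min_{T_j\neq S_j}\mathcal J(S,T).$$
Put $\kappa=\sigma^2/\tau^2$, and let $A$ and $A^*$ be the positive solutions of
$$n=\kappa A^2+\tfrac12A\,\mathcal F(S),\qquad \sum_{j=1}^de^{-A^*\mathcal J_j(S)/2}=1. \tag{3.3}$$
In the first equation, $A\mathcal F(S)/2$ counts the degrees of freedom spent on following the varying coefficients. It is an equation of the type found by Tse and Hanly (1999) for multiuser receivers. The critical sample size is
$$n^*(S)=\kappa A^{*2}+\tfrac12A^*\mathcal F(S). \tag{3.4}$$

**Theorem 3** (Critical sample size)**.** *Assume* (R1)−(R2): *the coefficients are random walks, the index is uniform, the predictors are well-conditioned, light-tailed and independent of the index, $d^{1-o(1)}\le\kappa\le d^C$, and $n\asymp d\log d+\kappa\log^2d$. Let $S$ be as in Theorem 2 and independent of the design.*

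(i) $\max_j|\mathcal C_j(S)-A\mathcal J_j(S)/2|=o_p(\log d)$.

(ii) *For every $\varepsilon>0$, the rule of Theorem 1 with $D=2$ satisfies $P\{n\ge(1+\varepsilon)n^*(S),\ \hat S\ne S\}\to0$. Every rule satisfies $\inf_\theta P\{n\le(1-\varepsilon)n^*(S),\ \tilde S=S\}\to0$.*

(iii) *For every $\Omega$ and nonempty $S$, $n^*(S)\ge4|S|\log|S|$.*

## 4. Examples

### 4.1. Uncorrelated predictors

If $\Omega=I$, then $\mathcal F(x)=\sum_j\sqrt{x_j}$ and $\mathcal J_j=\max_t(\sqrt t-t)=1/4$. Hence
$$n^*(S)=4|S|\log d+64\,\kappa\log^2d .$$
When $\kappa=o(d/\log d)$, this attains the bound in Theorem 3(iii) asymptotically. In that regime no correlation structure lowers the threshold to first order.

### 4.2. Correlated pairs

Let $\Omega$ consist of $2\times2$ blocks with unit variances and correlation $\rho$, and put $b=(1-\rho^2)^{1/2}$. A block contributes $\{x_1+x_2+2b(x_1x_2)^{1/2}\}^{1/2}$ to $\mathcal F$.

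Exchanging a varying coefficient with its constant partner gives $\mathcal J=\sqrt{1+b}-1$. Every other change within a block has $\mathcal J$ bounded away from zero as $b\to0$. For small fixed $b$ and $\kappa=o(d/\log d)$, therefore,
$$n^*(S)\sim\frac{p_0(1-p_0)+p_0^2\sqrt{(1+b)/2}}{\sqrt{1+b}-1}\;d\log d$$
in probability. The constant grows as the square root of the variance inflation factor $1/(1-\rho^2)$. An analysis that changes one label at a time would miss this threshold.

## 5. Conclusion

Under (C1)−(C2), the optimal error exponent is determined by comparing pairs of nearby models, and it is attained in polynomial time. Theorems 1 and 2 use only the form (2.1). They therefore apply to any Gaussian variance-component selection problem that meets these conditions, including models with a multivariate index.

The covariances are assumed known, and the Gaussian assumption is used throughout. Condition (C1) excludes strong common factors among the predictors, and the sparse regime $n=o(d\log d)$ is not treated. The integer $r$ in Theorem 1 is large, so (2.3) shows what is attainable and is not offered as a practical algorithm. For an index-dependent predictor covariance, Theorems 1 and 2 apply, but we have not derived a formula like (3.4).

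## Appendix: Assumptions and Proofs

Limits are taken as $d\to\infty$. The letters $c,C$ denote positive constants, and $L$ denotes a deterministic quantity of size $d^{o(1)}$. They may change from line to line, and are uniform in $S$ and in all indices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

(C1) $\max_j\operatorname{tr}\Gamma_j+\|\Sigma\|\le L$.

(C2) For some $c_0>0$, every $B_j$ has at least $k=\lceil c_0\log d\rceil$ eigenvalues that are at least $2/3$.

Theorem 3 uses the following conditions instead.

(R1) The $(X_i,Z_i)$ are i.i.d., and $Z_i$ is uniform on $[0,1]$ and independent of $X_i$. The eigenvalues of $\Omega$ lie in $[c,C]$. For every matrix $B$ and $t>0$,
$$P\{|X_i^\top BX_i-\operatorname{tr}B\Omega|>C(\sqrt t\|B\|_F+t\|B\|)\}\le2e^{-t}.$$

(R2) Each $g_j/\tau$ is a standard Brownian motion, $d^{1-o(1)}\le\kappa\le d^C$, and $n\asymp d\log d+\kappa\log^2d$. The design is independent of the processes and the errors.

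**Remark 1.** The inequality in (R1) holds for bounded linear images of vectors with independent centered sub-Gaussian entries (Rudelson and Vershynin (2013)), also after an intercept is appended. It implies that $X_i$ is sub-Gaussian. The lower bound on $\kappa$ says that the total variance due to drift is at most $d^{o(1)}\sigma^2$.

Fix $S$. Call an index *bad* if it belongs to
$$\mathcal B=\{j\in S:Q_j<5/9\}\cup\{j\notin S:Q_j>4/9\}.$$
For $j\notin\mathcal B$ we have $\hat x_j=S_j$ and $\chi'(Q_j)=0$. Put $a=c_0/1000$. Lemmas A.1−A.3 and A.5 assume (C1)−(C2).

**Lemma A.1.** *For every set $F$, $P_S(F\subset\mathcal B)\le d^{-a|F|}$.*

**Proof.** Since $P_j\preceq\frac32B_j$ and $\sum_jB_j\preceq I$,
$$\sum_jP_j\preceq\tfrac32I. \tag{A.1}$$
The covariance of $\Sigma^{-1/2}y$ is at most $I$. It is at least $B_j$ if $j\in S$, and at most $I-B_j$ if $j\notin S$. Thus $EQ_j\ge2/3$ in the first case and $EQ_j\le1/3$ in the second. On the event $F\subset\mathcal B$,
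$$k\sum_{j\in F}(1-2S_j)(Q_j-EQ_j)\ge k|F|/9 .$$

The left side is $\xi^\top B\xi-\operatorname{tr}B$ for a standard normal $\xi$ and a symmetric $B$. By (A.1), $\|B\|\le3/2$ and $\|B\|_F^2\le3k|F|/2$. Bernstein's inequality for Gaussian quadratic forms states that
$$P(\xi^\top B\xi-\operatorname{tr}B\ge2\sqrt t\|B\|_F+2t\|B\|)\le e^{-t}.$$
Take $t=k|F|/1000$. ∎

We need some notation for the next lemmas. Let
$$\xi=\Sigma_S^{-1/2}y\sim N(0,I),\qquad V_j=\Sigma_S^{-1/2}\Gamma_j^{1/2}.$$
Write $V_H$ for the row of blocks $(V_j)_{j\in H}$, and $V$ for the row of all blocks. For $x\in[0,1]^d$, put $\delta=x-S$ and
$$R_x=\Big(I+\sum_l\delta_lV_lV_l^\top\Big)^{-1}=\Sigma_S^{1/2}\Sigma_x^{-1}\Sigma_S^{1/2}.$$
By (C1), $\|V_j\|_F$, $\|V\|$ and $\|R_x\|$ are at most $L$. Also,
$$\partial_i\log\det\Sigma_x=\operatorname{tr}(V_i^\top R_xV_i),\qquad 2\,\partial_i\ell(x)=\|V_i^\top R_x\xi\|^2-\operatorname{tr}(V_i^\top R_xV_i). \tag{A.2}$$

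Let $x^H$ equal $x$ on $H$ and $S$ elsewhere. Let $\delta_H$ be block diagonal with blocks $\delta_lI$, $l\in H$, and define
$$K_H(x)=V_H^\top\sum_{l\notin H}\delta_lV_lV_l^\top,\qquad N_H=(I+V_H^\top V_H\delta_H)^{-1}=I-V_H^\top R_{x^H}V_H\delta_H .$$
Then $\|N_H\|\le L$. Multiplying $R_x^{-1}R_x=I$ on the left by $V_H^\top$ gives
$$V_H^\top R_x=N_H\{V_H^\top-K_H(x)R_x\},\qquad V_H^\top R_{x^H}=N_HV_H^\top. \tag{A.3}$$

The interaction of $i$ and $l$ is $J_{il}=\|V_i^\top V_l\|_F^2$. For any set $F$,
$$\sum_lJ_{il}\le L,\qquad \Big\|V_i^\top\sum_{l\in F}\delta_lV_lV_l^\top\Big\|_F^2\le L\sum_{l\in F}J_{il}. \tag{A.4}$$

Fix $\eta\in(0,a/8]$; it enters only the proofs. In the graph $\mathcal G_S$, distinct $i$ and $l$ are adjacent if $J_{il}>d^{-2\eta}$, and are otherwise called *far* from each other. By (A.4), all degrees are at most $d^{3\eta}$ for large $d$. Hence a vertex lies in at most $h!\,d^{3\eta(h-1)}$ connected sets of size $h$.

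Following Erdős, Knowles, and Yau (2013), write $W\prec\Phi$ if $P_S(|W|>d^\varepsilon\Phi)\le d^{-D}$ for all fixed $\varepsilon,D>0$ and large $d$. This relation survives maxima over polynomially many indices. All variables below have moments that grow at most polynomially in $d$. For them, $W\prec\Phi$ is equivalent to $(E|W|^p)^{1/p}\le L\Phi$ for every fixed $p$.

Let $E_i$ be the sum of $J_{il}$ over the bad $l$ that are far from $i$. Expanding a product and using Lemma A.1,
$$E\exp(d^{2\eta}E_i)\le\prod_{l}(1+2d^{2\eta-a}J_{il})\le2,\qquad\text{so}\qquad E_i\prec d^{-2\eta}. \tag{A.5}$$

**Lemma A.2.** *Let $u=R_{\hat x}\xi$, $\hat\delta=\hat x-S$, and*
$$M=\max_l\|V_l^\top u\|,\qquad \Delta_i=\sum_{l\text{ far from }i}\hat\delta_lV_i^\top V_lV_l^\top u .$$
*Then $M\prec1$ and $\|\Delta_i\|\prec d^{-\eta}$.*

**Proof.** Let $\mathrm D$ denote the Jacobian with respect to $\xi$. Where $\chi'(Q_l)\ne0$ we have $Q_l\le1$. By (A.1), for any vector $v$,
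$$\|(\mathrm D\hat x)v\|^2\le C\sum_l\|P_l\Sigma^{-1/2}\Sigma_S^{1/2}v\|^2\le C\|v\|^2.$$
Since $(\mathrm Du)v=R_{\hat x}[v-\sum_l\{(\mathrm D\hat x)v\}_lV_lV_l^\top u]$, it follows that $\|\mathrm Du\|\le L(1+M)$. Next,
$$\mathrm D\Delta_i=\Big(\sum_l\hat\delta_lV_i^\top V_lV_l^\top\Big)\mathrm Du+\sum_l(V_i^\top V_lV_l^\top u)\,\mathrm D\hat x_l ,$$
where both sums run over the bad $l$ far from $i$. The first term is bounded by (A.4). The second is a matrix of Frobenius norm at most $E_i^{1/2}M$, multiplied by some rows of $\mathrm D\hat x$. Therefore
$$\|\mathrm D\Delta_i\|_F\le LE_i^{1/2}(1+M).$$

The estimator $\hat x$ is an even function of $\xi$, so $\Delta_i$ is odd and has mean zero. For a $C^1$ map $f$ between Euclidean spaces, the inequality of Pisier (1986, Theorem 2.2) gives $E\|f(\xi)-Ef(\xi)\|^p\le C_pE\|\mathrm Df(\xi)\|_F^p$. With (A.5), we conclude that for deterministic $\Phi\ge1$,
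$$M\prec\Phi\quad\text{implies}\quad\|\Delta_i\|\prec d^{-\eta}\Phi. \tag{A.6}$$

We now use (A.6) to improve the bound on $M$. Let $H$ be the connected component of $j$ in $\mathcal B\cup\{j\}$. By Lemma A.1, $P_S(|H|>h)\le C_hd^{(3\eta-a)h}$. For a large constant $h$, this is below any given power of $1/d$.

Every $l\notin H$ with $\hat\delta_l\ne0$ is far from all of $H$. When $|H|\le h$, block $i$ of $K_H(\hat x)u$ thus differs from $\Delta_i$ by at most $h$ terms, each of norm at most $d^{-\eta}M$. By (A.3),
$$\|V_j^\top u\|\le L\max_i\big(\|V_i^\top\xi\|+\|\Delta_i\|+d^{-\eta}M\big).$$
As $\|V_i^\top\xi\|\prec1$, the relation $M\prec\Phi$ implies $M\prec1+d^{-\eta}\Phi$.

Taking $H=\{1,\dots,d\}$ in (A.3) gives the starting bound $M\le L\|V^\top\xi\|\prec d^{1/2}$. Finitely many iterations give $M\prec1$, and (A.6) completes the proof. ∎

**Lemma A.3.** *Fix $h$ and $D$. For large $d$, the following holds with probability at least $1-d^{-D}$. Whenever $|F|\le h$, the set $H\subset F$ is a connected component of $F\cup\mathcal B$, and $x\in[0,1]^d$ equals $\hat x$ outside $F$,*
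$$|\partial_i\ell(x)-\partial_i\ell(x^H)|\le d^{-\eta/2}\qquad\text{for all }i\in H.$$

**Proof.** Every $l\notin H$ with $\delta_l\ne0$ lies in $F\cup\mathcal B$ and is far from all of $H$. Hence $\|K_H(x)\|_F\prec d^{-\eta}$, by (A.4) and (A.5).

Block $i$ of $K_H(x)u$ differs from $\Delta_i$ only in terms with $l\in F$ far from $i$. So $\|K_H(x)u\|\prec d^{-\eta}$, by Lemma A.2. Moreover,
$$\|R_x\xi-u\|=\Big\|R_x\sum_{l\in F}(x_l-\hat x_l)V_lV_l^\top u\Big\|\le LM\prec1 .$$
It follows that $\|K_H(x)R_x\xi\|\prec d^{-\eta}$. Now (A.3) gives
$$\|V_i^\top(R_x-R_{x^H})\xi\|\prec d^{-\eta},\qquad\|V_i^\top R_{x^H}\xi\|\prec1,\qquad|\operatorname{tr}V_i^\top(R_x-R_{x^H})V_i|\prec d^{-\eta}.$$
These bounds involve only $M$ and the maxima of $E_i$, $\|\Delta_i\|$ and $\|V_i^\top\xi\|$. They therefore hold simultaneously in $F$, $H$ and $x$. Apply (A.2). ∎

The next lemma uses the tilting argument of Shannon, Gallager, and Berlekamp (1967).

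**Lemma A.4.** *If $f_0,f_1$ are centered Gaussian densities with Chernoff information $\mathcal C$, then*
$$\int\min(f_0,f_1)\ge\tfrac1{120}\exp(-\mathcal C-32\sqrt{\mathcal C}).$$

**Proof.** Assume $f_0\ne f_1$. By symmetry, we may suppose that $\psi(t)=-\log\int f_0^{1-t}f_1^t$ is largest at some $t\in(0,1/2]$. Let $1+\mu_l>0$ be the eigenvalues of the precision matrix of $f_1$ relative to that of $f_0$.

Under the Gaussian density $e^{\mathcal C}f_0^{1-t}f_1^t$, the variable $W=\log(f_1/f_0)$ has mean zero and variance
$$v(t)=-\psi''(t)=\tfrac12\sum_l\frac{\mu_l^2}{(1+t\mu_l)^2}.$$
For $s\le t$ we have $1+s\mu_l\le2(1+t\mu_l)$. Hence $\mathcal C=\int_0^tsv(s)\,ds\ge t^2v(t)/8$.

A centered Gaussian quadratic form satisfies $EW^4\le15v(t)^2$, so $P(W>0)\ge v(t)^2/(4EW^4)\ge1/60$. By Chebyshev's inequality, $P\{0<W\le11v(t)^{1/2}\}\ge1/120$. Finally, $\int\min(f_0,f_1)\ge e^{-\mathcal C}E\{e^{-tW}1(W>0)\}$. ∎

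**Lemma A.5.** *For every $D$ there is a constant $h$, not depending on $\eta$, with the following properties for large $d$.*

(i) *If $\mathcal C(S,T)\le D\log d$, then $|S\triangle T|\le h$.*

(ii) *Call $S$ and $T$ neighbors if $S\triangle T$ has between $1$ and $h$ elements and is connected in both $\mathcal G_S$ and $\mathcal G_T$. If $\mathcal C_j(S)\le D\log d$, then $S$ has a neighbor $T$ with $T_j\ne S_j$ and $\int\min(p_S,p_T)\ge L^{-1}e^{-\mathcal C_j(S)}$.*

**Proof.** Let $F=S\triangle T$. Whatever the data, each element of $F$ is bad for $S$ or for $T$, so at least half of them are bad for the same model. Lemma A.1 gives $\int\min(p_S,p_T)\le2(2d^{-a/2})^{|F|}$. With Lemma A.4, this proves (i).

For (ii), start with a $T$ that attains $\mathcal C_j(S)$. Suppose that $F$ is disconnected in one of the two graphs, and let $H$ be the component containing $j$. Consider vectors $x$ that agree with $S$ and $T$ outside $F$. Apply (A.2)−(A.4) with the model that defines that graph as base point. For $i\in H$, they show that $\partial_i\log\det\Sigma_x$ changes by at most $Ld^{-\eta}$ when the coordinates in $F\setminus H$ change. Integrating,
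$$\log\det\Sigma_x=\log\det\Sigma_{x^H}+\log\det\Sigma_{x^{F\setminus H}}-\log\det\Sigma_S+o(1).$$
By (3.2),
$$\psi_{S,T}=\psi_{S,S\triangle H}+\psi_{S,S\triangle(F\setminus H)}+o(1)\ge\psi_{S,S\triangle H}-o(1).$$

Replace $T$ by $S\triangle H$ and repeat. After at most $h$ steps we reach a neighbor with $\mathcal C(S,T)\le\mathcal C_j(S)+1$. Apply Lemma A.4. ∎

The last lemma rests on the leave-one-out method for sample covariance matrices, as in Bai and Zhou (2008).

**Lemma A.6.** *Assume* (R1)−(R2), *fix $h$, and let $|S|\ge cd$. With probability tending to one,*
$$\mathcal C(S,T)=\tfrac12A\mathcal J(S,T)+o(\log d)$$
*uniformly over $|S\triangle T|\le h$. Moreover, $c|S\triangle T|\le\mathcal J(S,T)\le C|S\triangle T|$ for all $S$ and $T$.*

**Proof.** Here $c\log^2d\le N=n/\kappa\le L$ and $A\asymp\log d$. Up to an additive constant, which $U^\top$ removes, Brownian motion is $\zeta^\top\varphi(z)$. The vector $\zeta$ has independent standard normal entries, and
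$$\varphi(z)=\big(z-\tfrac12,\ \lambda_1^{1/2}\phi_1(z),\ \lambda_2^{1/2}\phi_2(z),\dots\big),$$
with $\phi_{2l-1}=\sqrt2\cos2\pi lz$, $\phi_{2l}=\sqrt2\sin2\pi lz$ and $\lambda_{2l-1}=\lambda_{2l}=(2\pi l)^{-2}$. Note that $\|\varphi(z)\|\le1$. Throughout, $x$ lies on the segment from $S$ to $T$.

*Step 1: a proper prior for the constants.* Define
$$a_i=\kappa^{-1/2}\big(N\Omega^{-1/2}X_i,\ \operatorname{diag}(x)^{1/2}X_i\otimes\varphi(Z_i)\big),\qquad G=\Big(I+\sum_ia_ia_i^\top\Big)^{-1},$$
and let $W=\{I+(a_i^\top a_{i'})_{i,i'}\}^{-1}$. Then $W=(\tilde\Sigma+N^2\kappa^{-1}\mathbf X\Omega^{-1}\mathbf X^\top)^{-1}$, where $\tilde\Sigma\succeq I$ and $U^\top\tilde\Sigma U=\Sigma_x$.

With probability tending to one, the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[c,C]$, and then $\|\tilde\Sigma\|\le CN$. Conjugating by $\tilde\Sigma^{1/2}$ shows that $\|W-U\Sigma_x^{-1}U^\top\|\le CN^{-2}$. Hence $\partial_j\log\det\Sigma_x$ and $\partial_j\log\det G^{-1}$ differ by $O(1/N)$.

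*Step 2: a deterministic equivalent.* Let $G_{-i}$ omit observation $i$. Then $W_{11}=(1+a_1^\top G_{-1}a_1)^{-1}$ and $a_1^\top G=W_{11}a_1^\top G_{-1}$. Let $w(z)=E(W_{11}\mid Z_1=z)$, computed at $x=S$.

We have $a_1^\top G_{-1}a_1=X_1^\top BX_1$, where $B$ is independent of $X_1$ and $\|B\|\le L/n$. Replacing any other observation changes $G_{-1}$ by a matrix of rank at most two, and so changes $\operatorname{tr}B\Omega$ by at most $L/n$. By (R1) and the Efron–Stein inequality,
$$E\{W_{11}-w(Z_1)\}^2\le L/n \tag{A.7}$$
at $x=S$. Moving $x$ along the segment changes $W$ by at most $L$ in expected trace norm. As the $W_{ii}$ are exchangeable and lie in $[0,1]$, (A.7) holds on the whole segment.

Put $\bar G=[I+nE\{w(Z_1)a_1a_1^\top\}]^{-1}$. The resolvent identity gives
$$EG-\bar G=n\bar G\,E[\{w(Z_1)-W_{11}\}a_1a_1^\top G_{-1}]+n\bar G\,E\{w(Z_1)a_1a_1^\top\}\,E(G-G_{-1}).$$
For a unit vector $v$, every fixed $L^p$ norm of $v^\top a_1$ is at most $Ln^{-1/2}$. With (A.7), this yields $\|EG-\bar G\|\le Ln^{-1/2}$. Removing observation $i$ changes $v^\top Gv$ by at most $(v^\top G_{-i}a_i)^2$. Burkholder's inequality then gives $v^\top(G-\bar G)v\prec n^{-1/2}$, where $\prec$ now refers to the random design.

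The quantity $x_j\partial_j\log\det G^{-1}$ is the trace of $I-G$ over the non-constant features of predictor $j$, and likewise for $\bar G$. In either trace, the features beyond the first $d^{1/4}$ contribute $\prec N\sum_{l>d^{1/4}}\lambda_l$. So the two traces differ by $\prec d^{-1/4}$.

Use this bound where $x_j\ge d^{-1/8}$, and elsewhere use that both derivatives are $\prec N$. Integrate along the segment and take a union bound over $T$. The increments of $\log\det\Sigma_x$ and $\log\det\bar G^{-1}$ then agree up to $o(1)$.

Eliminating the first block of $\bar G^{-1}$ gives
$$\log\det\bar G^{-1}=\text{const}+\sum_l\log\det\{I+\mu_l\Omega(x)\}.$$
Here $\mu_1\ge\mu_2\ge\dots\ge0$ are the eigenvalues of $N\int w\varphi\varphi^\top$ less a nonnegative matrix of rank one, and they do not depend on $x$. Consequently $\psi_{S,T}(t)=\sum_l\varrho_t(\mu_l)+o(1)$, where
$$2\varrho_t(\mu)=\log\det[I+\mu\Omega\{tS+(1-t)T\}]-t\log\det\{I+\mu\Omega(S)\}-(1-t)\log\det\{I+\mu\Omega(T)\}.$$

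The function $\varrho_t$ is the exponent (3.2) for the covariances $\mu^{-1}I+\Omega(S)$ and $\mu^{-1}I+\Omega(T)$. Adding noise cannot increase such an exponent, so $\varrho_t$ is nondecreasing. Also,
$$0\le\varrho_t(\mu)\le|S\triangle T|\log(1+C\mu). \tag{A.8}$$
From $\int_0^\infty\log\{1+b/(\pi u)^2\}\,du=\sqrt b$ we obtain
$$\max_t\int_0^\infty\varrho_t\{A^2/(\pi u)^2\}\,du=\tfrac12A\mathcal J(S,T). \tag{A.9}$$

The upper bound on $\mathcal J$ follows from (A.8) and (A.9). For the lower bound, strong concavity of $\log\det$ on bounded sets gives $\varrho_{1/2}(1)\ge c\|\Omega(S)-\Omega(T)\|_F^2\ge c|S\triangle T|$.

*Step 3: the eigenvalues $\mu_l$.* Let a superscript $0$ refer to the construction at $x=S$ with the constant and linear features deleted. Shifting all $Z_i$ modulo one leaves $W^0$ unchanged, so $w^0$ is constant. Put $\nu=Nw^0$. Summing the trace estimate of Step 2 over $j$,
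$$n-\kappa\nu=E\operatorname{tr}(I-W^0)=\operatorname{tr}(I-\bar G^0)+o(d)=\tfrac12\sqrt\nu\,\mathcal F(S)+O(d).$$
Since $d=o(n)$, comparison with (3.3) gives $\nu\sim A^2$.

We have $0\preceq W^0-W\preceq I$, and this difference has rank at most $2d$. Therefore
$$w\le w^0,\qquad\int(w^0-w)\le2d/n. \tag{A.10}$$
By interlacing, $\mu_1\le\nu$ and $\mu_{l+1}\le\nu\lambda_l$. With (A.8) and (A.9), this proves the upper bound on $\mathcal C(S,T)$.

For the lower bound, raise $\kappa$ to $\max(\kappa,n/\log^{5/2}d)$. This adds noise, so it cannot increase $\mathcal C(S,T)$. It preserves (R2) and changes $A$ by a factor $1+o(1)$. Afterwards $w^0=\kappa\nu/n\gg d/n$.

Let $m=\lceil C_1A\rceil$. By (A.10), the $m\times m$ matrix with entries $\int(w/w^0)\phi_l\phi_{l'}$ is at most $I$ and has trace $m-o(m)$. All but $o(m)$ of its eigenvalues are thus $1-o(1)$. By interlacing, there is $m'=o(m)$ such that
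$$\mu_l\ge\{1-o(1)\}\nu\lambda_{l+m'}\qquad\text{for }l+m'\le m.$$
By (A.8), the ranges $u\le m'+2$ and $u\ge m$ contribute $o(A)+O(A/C_1)$ to the integral in (A.9). Let $C_1\to\infty$. ∎

**Proof of Proposition 1.** We have $\gamma_j(z,z)\le C\tau^2$ and $\mathbf X^\top\mathbf X\preceq CnI$, so $\operatorname{tr}\Gamma_j\le CN$. The matrix $\sigma^2\sum_j\Gamma_j$ is a compression of the entrywise product of $\mathbf X\mathbf X^\top$ and $\{\gamma_1(Z_i,Z_{i'})\}$. Schur's inequality gives $\|\Sigma\|\le1+CN$, which proves (C1).

For $b:[0,1]\to\mathbb R^d$ with cosine coefficients $b_{jl}$, let $\|b\|$ be the $L^2$ norm, and put
$$|b|_n^2=n^{-1}\sum_i\{X_i^\top b(Z_i)\}^2,\qquad\|b\|_q^2=\sum_{j,l}(\pi l)^qb_{jl}^2 .$$
Let $\bar b$ be the step function of interval averages. For $Z_i\in\mathcal I$,
$$\{X_i^\top(b-\bar b)(Z_i)\}^2\le K^{-1}\int_{\mathcal I}(X_i^\top b')^2.$$
So (3.1) gives $|b-\bar b|_n\le C\|b'\|/K$ and $|\bar b|_n\ge c\|\bar b\|$. Since also $\|b-\bar b\|\le\|b'\|/K$,
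$$\|b\|^2\le C|b|_n^2+CK^{-2}\|b'\|^2\le C|b|_n^2+\tfrac12\|b\|^2+C'K^{-q}\|b\|_q^2 .$$

On mean-zero functions with the norm $\|\cdot\|_q$, define $\Psi b=(\tau/\sigma)U^\top\{X_i^\top b(Z_i)\}_i$. Then $\Sigma=I+\Psi\Psi^*$ and $\|\Psi b\|^2=N\min_{v\in\mathbb R^d}|b+v|_n^2$. Hence
$$\|b\|_q^2+\|\Psi b\|^2\ge c\log^qd\ \|b\|^2 .$$

The nonzero eigenvalues of $B_j$ are those of the $j$th diagonal block of $I-(I+\Psi^*\Psi)^{-1}$. If $f$ is a mean-zero cosine polynomial of degree at most $k$ in coordinate $j$, then
$$\langle f,(I+\Psi^*\Psi)^{-1}f\rangle_q=\sup_b\frac{\langle f,b\rangle_q^2}{\|b\|_q^2+\|\Psi b\|^2}\le\frac{(\pi k)^q}{c\log^qd}\|f\|_q^2 .$$
For small $c_0$ this is at most $\|f\|_q^2/3$, which proves (C2). ∎

**Proof of Theorem 1.** Take $\eta$ so small that the ball of radius $2r+1$ around $j$ in $\mathcal G_S$ has at most $d^{a/2}$ vertices. Let $F_0$ be the set of bad vertices in this ball. By Lemma A.1,
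$$P_S(|F_0|>r)\le d^{-a(r+1)/2}=o(d^{-D}).$$
We may therefore assume that $|F_0|\le r$, and that the event of Lemma A.3 holds with $h=2r+1$ and $D+1$ in place of $D$.

Let $\mathcal T$ consist of the models $T$ with $T_j\neq S_j$ for which $S\triangle T$ lies in a connected set of at most $2r+1$ vertices. Then $|\mathcal T|\le Cd^{6r\eta}$. We claim that $\hat S_j=S_j$ if $\ell(T)<\ell(S)-1$ for all $T\in\mathcal T$.

Take any $F'$ with $|F'|\le r$. Put $F=F_0\cup F'\cup\{j\}$, and let $H$ be the component of $j$ in $F$. Its vertices are within distance $2r$ of $j$, so every bad vertex adjacent to $H$ belongs to $F_0$. Thus $H$ is a component of $F\cup\mathcal B$.

Let $x$ be a candidate in $\Lambda_j(F_0\cup F')$ with $x_j\ne S_j$. Let $x'$ be the candidate obtained by resetting $x$ to $S$ on $H$. Then $x^H\in\mathcal T$, and integrating Lemma A.3 from $x'$ to $x$ gives
$$\ell(x)-\ell(x')\le\ell(x^H)-\ell(S)+1<0 .$$
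So, for every $F'$, the statistic $\Lambda_j(F_0\cup F')$ is positive if $S_j=1$ and negative if $S_j=0$. In (2.3), choose $F_0$ in the maximum in the first case, and in the minimum in the second. The claim follows.

By Markov's inequality, $P_S\{\ell(T)\ge\ell(S)-1\}\le e^{1-\mathcal C(S,T)}$. Hence
$$P_S(\hat S_j\ne S_j)\le Cd^{6r\eta}e^{-\mathcal C_j(S)}+d^{-D}.$$
The rule does not depend on $\eta$, which can be taken arbitrarily small. ∎

**Proof of Theorem 2.** Give $\theta$ the law $N(0,t^2I)$ and let $t\to\infty$. The projection of $Y$ on the column space of $\mathbf X$ then becomes independent of $(S,y)$ in total variation. It thus suffices to treat randomized rules based on $y$.

Define neighbors as in Lemma A.5. The relation is symmetric, and the prior probabilities of neighbors have bounded ratio. Each model has at most $m=Cd^{3h\eta}$ neighbors that differ from it at a given index.

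(i) Let $\alpha(S)=P_S(\tilde S_j\ne S_j)$. If $\mathcal C_j(S)\le D\log d$, take the neighbor $T$ from Lemma A.5(ii). Then
$$\alpha(S)+\alpha(T)\ge\int\min(p_S,p_T)\ge L^{-1}e^{-\mathcal C_j(S)}.$$
Each $T$ is used at most $m$ times. Averaging over $S$ gives
$$(1+Cm)E\alpha(S)\ge L^{-1}\{Ee^{-\mathcal C_j(S)}-d^{-D}\},$$
and $\eta$ is arbitrary.

(ii) Take $D=1$, and choose $\eta$ so that $m\le d^{\varepsilon/4}$. Define
$$f_S(y)=\sum_{T\text{ neighbor of }S}\min\{1,p_T(y)/p_S(y)\}.$$
If $\mathcal R(S)\ge d^\varepsilon$, then Lemma A.5(ii) gives $E_Sf_S\ge L^{-1}\mathcal R(S)$.

With $H=S\triangle T$, the gradient of $\log(p_T/p_S)$ in $\xi$ is $(I-R_T)\xi=V_H\delta_HN_HV_H^\top\xi$. Each block $V_l$ occurs for at most $m$ neighbors. So, almost everywhere,
$$\|\nabla f_S\|^2\le Lm\,f_S\max_l\|V_l^\top\xi\|^2 .$$
Since $f_S\le dm$ and $\|V_l^\top\xi\|\prec1$, the Gaussian Poincaré inequality gives $\operatorname{Var}_Sf_S\le Lm(E_Sf_S+1)$. By Chebyshev's inequality, uniformly over $S$ with $\mathcal R(S)\ge d^\varepsilon$,
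$$P_S\{f_S\ge d^{-\varepsilon/4}\mathcal R(S)\}\to1. \tag{A.11}$$

Now condition on $y$ and $\tilde S$, and let $\Pi$ be the posterior. For $v\ge d^\varepsilon$, put $b=2d^{-\varepsilon}v$ and
$$\mathcal E_v=\{S:\ f_S(y)\ge d^{-\varepsilon/4}v,\ |S\triangle\tilde S|\le b\}.$$
Consider the pairs of neighbors $(S,T)$ for which $S\in\mathcal E_v$ and $S\triangle T$ is disjoint from $S\triangle\tilde S$.

For each $S\in\mathcal E_v$, disjointness excludes at most $bm$ neighbors. The remaining ones have total posterior mass at least $c(d^{-\varepsilon/4}v-bm)\Pi(S)$. In each pair, $S\triangle T$ lies in $T\triangle\tilde S$, which has at most $b+h$ elements. So each $T$ occurs in at most $(b+h)m$ pairs. Therefore
$$\Pi(\mathcal E_v)\le\frac{C(b+h)m}{d^{-\varepsilon/4}v-bm}\le Cd^{-\varepsilon/2}.$$

Sum this over the $O(\log d)$ values $v=2^ld^\varepsilon\le d$. On the event in (A.11), the event in part (ii) places $S$ in one of these sets $\mathcal E_v$. The result follows. ∎

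**Proof of Theorem 3.** With probability tending to one, $|S|\ge p_0d/2$ and (3.1) holds. Proposition 1 with $q=2$ then gives (C1)−(C2).

(i) By Lemma A.6, $c\le\mathcal J_j(S)\le C$. Applying that lemma to single changes also gives $\max_j\mathcal C_j(S)\le C\log d$. By Lemmas A.5(i) and A.6, the minima defining $\mathcal C_j$ and $\mathcal J_j$ are attained within a bounded distance of $S$. Lemma A.6 now gives (i).

(ii) The bounds on $\mathcal J_j$ give $A^*\asymp\log d$. If $n\ge(1+\varepsilon)n^*(S)$, then $A\ge(1+\varepsilon)^{1/2}A^*$, and (i) gives $\mathcal R(S)\le d^{-c}$. If $n\le(1-\varepsilon)n^*(S)$, then $A\le(1-\varepsilon)^{1/2}A^*$ and $\mathcal R(S)\ge d^c$. Apply Theorems 1 and 2(ii) conditionally on the design. The prior on $\theta$ in the proof of Theorem 2 does not depend on the design, so the conclusion also holds unconditionally.

(iii) Write $x_l=v_l^2$. Then $\mathcal F$ is the nuclear norm of $\Omega^{1/2}\operatorname{diag}(v)$, which is convex and homogeneous of degree one in $v$. For $j\in S$, let $F_j(v_j)$ be its value when the other coordinates equal those of $S$. Removing $j$ from $S$ and using convexity,
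$$\mathcal J_j(S)\le\max_{0\le v\le1}(v-v^2)\{F_j(1)-F_j(0)\}\le F_j'(1)/4 .$$
By Euler's identity, $\sum_{j\in S}F_j'(1)=\mathcal F(S)$. Jensen's inequality in (3.3) now gives
$$1\ge|S|\exp\{-A^*\mathcal F(S)/(8|S|)\}.$$
Hence $n^*(S)\ge A^*\mathcal F(S)/2\ge4|S|\log|S|$. ∎
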